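# Increasing the Resolution of Quantization Selects a Sparse, Lattice or Euclidean Max-Margin Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seok and Kim train classifiers with a gradient rounded to a grid of spacing $1/Q_t$, where the resolution $Q_t$ increases to infinity. We ask which classifier this equation learns. For smooth homogeneous networks of degree $L$ with the cross-entropy loss, the answer changes at the rate $Q_t\asymp t(\log t)^{1-1/L}$. Faster schedules lead to KKT points of the $\ell_2$ margin problem, and slower ones to KKT points of the $\ell_1$ margin problem. At the critical rate, the objective is the piecewise linear interpolation of the squared norm on a lattice. For generic linear data with $m$ samples, all but at most $m$ normalized weights then converge to points of that lattice, although the resolution is unbounded. Finally, a slow scheduler that multiplies the resolution by $b$ at each refinement attains a fraction $\log b/(b-1)$ of the best linear $\ell_1$ margin, and this constant is sharp.

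## 1 Introduction

Rounding the gradient saves arithmetic and communication (Seide et al. [1], Alistarh et al. [2]), but rounding to the nearest point of a fixed grid halts training once the gradient is small. Seok and Kim [3] let the resolution grow with time and model the rounding error as fading white noise. When a classifier can fit its training data, however, the gradient of the cross-entropy fades too, and many different directions drive the loss to zero. We show that the resolution schedule decides among them.

Without rounding, gradient descent is biased toward the Euclidean margin (Soudry et al. [4], Lyu and Li [5]). Other norms arise from boosting and steepest descent (Telgarsky [6], Gunasekar et al. [7], Tsilivis et al. [8]), and discarding small gradient coordinates is known to give lasso-like paths (Friedman and Popescu [9]). The closest work is that of Wang et al. [10], where the annealing rate of the stability constant in smoothed sign descent indexes a family of barrier problems. Gronich and Vardi [11] show that the bias of Adam depends on its learning-rate schedule. None of these results covers a quantizer, which is discontinuous and is not a steepest descent map for any norm.

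In this paper, we determine the bias of the quantized equation in discrete time, for linear and deep models, without assuming that the weights converge in direction. At the critical rate we find a piecewise affine regularizer of the kind that Ma and Xiao [12] add to the loss in order to obtain quantized weights. Here it arises from the schedule alone.

## 2 Definitions and Formulation of the Quantized Learning Equation

**Definition 1.** Let $Q_t>0$ be nondecreasing and unbounded. Put $g_t=-\nabla f(w_t)$, and let $k_t\in\mathbf Z^n$ be a nearest integer vector to $Q_tg_t$, with ties broken arbitrarily. The quantized learning equation is

$$w_{t+1}=w_t+\frac{\alpha}{Q_t}k_t=w_t+\alpha g_t+\frac{\alpha}{Q_t}\varepsilon_t, \tag{1}$$

where $\varepsilon_t=k_t-Q_tg_t$ is the quantization error. We say that the equation *stalls* when $k_t=0$.

This is the update of [3, Algorithm 1] with the full gradient as the search direction. Our objective is the cross-entropy

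$$f(w)=\sum_a\log\Big(1+\sum_{j\in J_a}e^{-q_j(w)}\Big).$$

Here $a$ runs over the samples, and the sets $J_a$ partition $\{1,\dots,m\}$. The $q_j$ with $j\in J_a$ are the differences between the correct logit of sample $a$ and its incorrect logits. In binary classification, $m$ is the number of samples.

**Assumption 1.** One of the following holds.

* **(H)** Each $q_j$ is positively homogeneous of degree $L\ge1$ and is $C^2$ away from the origin. Moreover, $f(w_0)<\log2$ and $0<\alpha\le\alpha_0$. The constant $\alpha_0>0$ is given in the proof of Lemma 2 and depends only on $f$ and $w_0$.
* **(Lin)** We have $q_j(w)=\langle x_j,w\rangle$, so $L=1$, and some $w$ makes every $q_j$ positive. The initial point is arbitrary, and $0<\alpha\le 1/(2\sum_j\|x_j\|^2)$.

As in [5], case (H) describes training after the data have been fitted. It includes bias-free networks of any depth with activation $x$, $x^2$ or $\max(x,0)^3$.

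**Definition 2.** Let $\phi$ be the piecewise linear function that agrees with $x^2/2$ at the integers. For $0<\delta<\infty$, set

$$\Phi_\delta(v)=\delta^2\sum_i\phi(v_i/\delta),\qquad \Phi_0(v)=\tfrac12\|v\|^2,\qquad \Phi_\infty(v)=\tfrac12\|v\|_1 .$$

The margin problem with mesh $\delta\in[0,\infty]$ is

$$\text{minimize }\Phi_\delta(v)\quad\text{subject to }q_j(v)\ge1\text{ for all }j. \tag{$P_\delta$}$$

A feasible $v$ is a *KKT point* with multiplier $\mu\ge0$ if $\sum_j\mu_j\nabla q_j(v)\in\partial\Phi_\delta(v)$ and $\mu_j=0$ whenever $q_j(v)>1$.

The function $\Phi_\delta$ is the convex envelope of $\frac12\|v\|^2$ restricted to $\delta\mathbf Z^n$. It enters because the slopes of $\phi$ at an integer $k$ are $k\pm\frac12$. Rounding is therefore a subgradient relation:

$$Q_tg_t\in\partial\Phi_1(k_t). \tag{2}$$

## 3 Asymptotic Analysis

### 3.1 Analysis of Gradually Increasing Resolution

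Consider first a linear model with $Q_t=ct$, and put $\delta=\alpha/c$. Then $w_{t+1}-w_t=\delta k_t/t$. Hence $w_t/\log t$ is asymptotically an average of points of the fixed lattice $\delta\mathbf Z^n$. By (2), this averaging is a generalized conditional gradient method [13] for the regularizer $\Phi_\delta$. (Dockhorn et al. [14] relate BinaryConnect to the same class of methods.) The following theorem identifies the limit for every degree and every rate.

**Theorem 1.** *Suppose that Assumption 1 holds and that $Q_t=c\,t^\beta(\log t)^\nu+O(1)$, where $c>0$ and either $\beta>0$ or $\beta=0<\nu$. Put*

$$\delta=\lim_{t\to\infty}\frac{\alpha L\,t(\log t)^{1-1/L}}{Q_t}\in[0,\infty].$$

*Then the sequence*

$$\frac{w_t}{(\log\min\{t,Q_t\})^{1/L}}$$

*is bounded, and each of its limit points is a KKT point of $(P_\delta)$. Under (Lin), its distance to the set of global solutions of $(P_\delta)$ tends to zero.*

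Thus polynomial schedules with $\beta<1$ have the $\ell_1$ bias, as do the logarithmic rates considered in [3]. In a linear model, $Q_t=ct$ still has exactly the $\ell_1$ bias if $c\le\alpha\gamma$, where

$$\gamma=\max_{w\ne0}\Gamma(w),\qquad \Gamma(w)=\frac{\min_j\langle x_j,w\rangle}{\|w\|_1}.$$

Indeed, the solutions of $(P_\infty)$ then satisfy $\|v\|_\infty\le1/\gamma\le\delta$, so by Lemma 1(d) they are also the solutions of $(P_\delta)$.

At the critical rate we can describe the integer updates themselves.

**Theorem 2.** *Assume (Lin), let $Q_t=ct+O(1)$, and put $\delta=\alpha/c$. Then $\delta Q_tg_t\to\sum_j\bar\mu_jx_j$, where $\bar\mu$ is a multiplier for every solution of $(P_\delta)$.*

*For Lebesgue-almost every separable $(x_1,\dots,x_m)$, the solution $v$ is unique and $w_t-v\log t$ converges. Moreover, all but at most $m$ coordinates $i$ have the following properties:*

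1. *$v_i\in\delta\mathbf Z$;*
2. *$k_{t,i}=v_i/\delta$ for all large $t$;*
3. *$\varepsilon_{t,i}$ converges to a nonzero constant.*

When $n\gg m$, the learned classifier is therefore almost entirely quantized, on a mesh set by the learning rate and the slope of the schedule. The third property shows that the white noise hypothesis fails in this setting whenever $n>m$.

### 3.2 Scheduler Functions with an Integer Exponent

The scheduler of [3] takes $Q_t=\eta b^{\bar h(t)}$, where $b>1$ and $\bar h(t)$ is an integer. Its resolution jumps by a fixed factor, which Theorem 1 does not allow. Let $T_l$ be the first time at which $\bar h(t)\ge l$. We treat two rules.

* **Adaptive rule.** The exponent increases by one after each stall and is otherwise unchanged. This is the safeguard against vanishing gradients in [3, Algorithm 2], without its cap.
* **Slow rule.** We have $Q_t=o(t)$ and $\liminf_l T_{l+1}/T_l>1$. This includes $\bar h(t)=\lfloor\frac12\log_b(C\log(t+2))\rfloor$, the integer part of the scheduler function in [3].

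**Theorem 3.** *Under (Lin) and either rule,*

$$\liminf_{t\to\infty}\Gamma(w_t)\ \ge\ \frac{\log b}{b-1}\,\gamma .$$

*For every $b>1$ and $\epsilon>0$, there is a data set with one sample on which every such run satisfies*

$$\limsup_{t\to\infty}\Gamma(w_t)\le\Big(\frac{\log b}{b-1}+\epsilon\Big)\gamma.$$

Adding one bit at a time thus guarantees the fraction $\log2\approx0.693$ of the best $\ell_1$ margin in every dimension. Unrounded gradient descent has no such guarantee. On the single sample $(1,n^{-1/2},\dots,n^{-1/2})$, it attains a fraction of about $2/\sqrt n$.

The proofs of all three theorems are in the Appendix.

## 4 Worked Example

Take one binary sample $x=(8,4,2,1)$ and let $Q_t=ct$. The KKT conditions say that $\langle x,v/\delta\rangle=c/\alpha$ and that $v/\delta$ is the rounding of a multiple $u$ of $x$. At a half-integer coordinate of $u$, any value between the two neighboring integers is allowed. Theorems 1 and 2 give the exact limits in Table 1.

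| Schedule | Limiting direction | $u=\lim Q_tg_t$ |
|---|---|---|
| $c/\alpha=4$ | $(\frac12,0,0,0)$ | $x/16$ |
| $c/\alpha=16$ | $(\frac32,1,0,0)$ | $3x/16$ |
| $c/\alpha=26$ | $(\frac52,1,1,0)$ | $5x/16$ |
| $c/\alpha=47$ | $(\frac92,2,1,1)$ | $9x/16$ |
| No rounding | $(8,4,2,1)$ | – |

*Table 1: Classifiers learned from the same sample. The first four directions are written as $v/\delta$. The loss tends to zero in every row.*

## 5 Conclusion

An unbounded resolution does not remove the effect of quantization on the learned classifier. Its growth rate selects an $\ell_1$, lattice or $\ell_2$ margin problem. For linear models, the base of a slow scheduler determines exactly how much $\ell_1$ margin can be lost.

Our results concern full gradients and smooth models, so they do not cover mini-batches, Adam or the plain ReLU. For nonlinear models we characterize all limit points, but we do not prove that the limit is unique or globally optimal.

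## Appendix A. Supplementary Information

We write $f_t=f(w_t)$, $d_t=w_{t+1}-w_t$ and $D_t=\langle g_t,d_t\rangle$. The letter $C$ denotes positive constants that do not depend on $t$.

### A.1 Auxiliary Lemmas

**Lemma 1.**

(a) *We have*

$$D_t\ge\max\Big\{\frac{\|d_t\|^2}{2\alpha},\ \frac{\|d_t\|_1}{2Q_t},\ \frac{\|g_t\|\,\|d_t\|}{n}\Big\}.$$

*If $k_t\neq0$, then also $D_t\ge\frac23\alpha\|g_t\|_\infty^2$.*

(b) *For $s\ge0$, we have $\Phi_\delta(sv)\le\max(1,s^3)\,\Phi_\delta(v)$.*

(c) *For $\delta,\delta'$ in a bounded subset of $[0,\infty)$, we have $|\Phi_\delta(v)-\Phi_{\delta'}(v)|\le C|\delta-\delta'|(1+\|v\|)$.*

(d) *The ratio $\Phi_\delta(v)/\delta$ is nonincreasing in $\delta\in(0,\infty)$, and it equals $\Phi_\infty(v)$ once $\delta\ge\|v\|_\infty$.*

*Proof.* (a) Put $u=Q_tg_t$ and $k=k_t$, so that $D_t=\alpha\langle u,k\rangle/Q_t^2$. By (2),

$$\langle u,k\rangle\ge\Phi_1(k)=\tfrac12\|k\|^2\ge\tfrac12\|k\|_1.$$

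Every product $u_ik_i$ is nonnegative, and some index maximizes both $|u_i|$ and $|k_i|$. Hence $\langle u,k\rangle\ge\|u\|_\infty\|k\|_\infty\ge\|u\|\|k\|/n$. If $k\ne0$, then $\|u\|_\infty\le\|k\|_\infty+\frac12\le\frac32\|k\|_\infty$.

(b) For an integer $k\ge0$ and $x\in(k,k+1)$,

$$3\phi(x)-x\phi'(x)=(2k+1)x-\tfrac32k(k+1)\ge\tfrac12k(k-1)\ge0.$$

So $\phi(x)/x^3$ is nonincreasing on $(0,\infty)$, while $\phi$ is even and increasing there.

(c) The function $\psi(x)=\phi(x)-x^2/2$ lies in $[0,\frac18]$ and is $\frac12$-Lipschitz. Therefore $|\partial_\delta(\delta^2\psi(x/\delta))|\le\delta/4+|x|/2$ almost everywhere.

(d) This follows from convexity, $\phi(0)=0$, and $\phi(x)=|x|/2$ on $[-1,1]$. ∎

Let $\ell_a$ be the $a$-th summand of $f$, and put $p_j=e^{-q_j-\ell_a}$ for $j\in J_a$. Then $-\nabla f=\sum_jp_j\nabla q_j$ and $\sum_jp_j=\sum_a(1-e^{-\ell_a})$. Following [5], we use the smoothed margin $\lambda=-\log(e^f-1)$. We have

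$$q_j\ge\lambda,\qquad 1-e^{-f}\le\sum_jp_j\le f\le e^{-\lambda}. \tag{3}$$

If $f<\log2$, then $\lambda>0$, and Euler's identity gives

$$\langle-\nabla f(w),w\rangle\ge L(1-e^{-f})\lambda\ge\tfrac12e^{-\lambda}\lambda. \tag{4}$$

Under (Lin), pairing $g_t$ with a maximizer of $\Gamma$ gives

$$\|g_t\|_\infty\ge\gamma(1-e^{-f_t}). \tag{5}$$

**Lemma 2.** *Under Assumption 1, $f_t$ is nonincreasing and tends to zero. For all large $t$,*

$$f_t-f_{t+1}\ge(1-Ce^{-\lambda_t/2})D_t,\qquad e^{\lambda_t}\lambda_t^{4n}\ge C^{-1}\min\{t,Q_{\lfloor t/2\rfloor}\}. \tag{6}$$

*Proof.* Assume (H). By (3) and homogeneity, there is $r_0>0$ such that $\|w\|\ge r_0$ on $\{f\le f_0\}$. For $\|w\|\ge r_0/2$, differentiation gives

$$\|\nabla f\|\le Cf\|w\|^{L-1},\qquad \|\nabla^2f\|\le Cf\|w\|^{2L-2}.$$

Put $M_t=f_t\|w_t\|^{2L-2}$. Lemma 1(a) implies $\|d_t\|\le2\alpha\|g_t\|$, so $\|d_t\|\,\|w_t\|^{L-1}\le C\alpha M_t$.

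Suppose that $f_t\le f_0$ and $\alpha M_t\le\epsilon_0$, where $\epsilon_0$ is small and depends only on $f$ and $r_0$. Then $\|d_t\|\le\|w_t\|/2$, and $\log f$ varies by at most $1$ along the step. Taylor's formula and Lemma 1(a) yield

$$f_t-f_{t+1}\ge(1-C\alpha M_t)D_t\ge D_t/2. \tag{7}$$

The margin $\lambda$ is a convex function of $f$ with derivative $-1/(1-e^{-f})$. By Lemma 1(a) and (4),

$$\lambda_{t+1}-\lambda_t\ge\frac{D_t}{2(1-e^{-f_t})}\ge\frac{\lambda_t\|d_t\|}{2n\|w_t\|}. \tag{8}$$

Bernoulli's inequality now gives $(\lambda_{t+1}/\lambda_t)^{2n}\ge\|w_{t+1}\|/\|w_t\|$. So, if (7) holds at all earlier times, then $\|w_t\|\le\|w_0\|(\lambda_t/\lambda_0)^{2n}$ and

$$M_t\le M_*:=\sup_{\lambda\ge\lambda_0}e^{-\lambda}\big(\|w_0\|(\lambda/\lambda_0)^{2n}\big)^{2L-2}<\infty.$$

With $\alpha_0=\epsilon_0/M_*$, induction gives (7) for every $t$. The bound on $\|w_t\|$ also gives $M_t\le Ce^{-\lambda_t/2}$, which proves the first part of (6).

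By (4) and the same bound, $\|g_s\|\ge C^{-1}e^{-\lambda_s}\lambda_s^{-2n}$. Consider the times $\lfloor t/2\rfloor\le s<t$. If one of them is a stall, then $\|g_s\|\le\sqrt n/(2Q_s)$, so $e^{\lambda_s}\lambda_s^{2n}\ge Q_s/C$. Otherwise, (8) and Lemma 1(a) give

$$e^{\lambda_{s+1}}-e^{\lambda_s}\ge\tfrac12e^{2\lambda_s}D_s\ge C^{-1}\lambda_t^{-4n}$$

at each of these times. Since $\lambda_t$ is nondecreasing, either case gives the second part of (6). In particular, $f_t\to0$.

Under (Lin), the bound $\|\nabla^2f\|\le\sum_j\|x_j\|^2$ gives $f_t-f_{t+1}\ge D_t/2$ from the start. If $f_t$ had a positive limit, (5) and Lemma 1(a) would bound $D_t$ away from zero for large $t$, which is impossible. Thus $M_t=f_t\to0$, and the argument above applies from some time on. ∎

### A.2 Proof of Theorem 1

All estimates below are for large $t$.

**Step 1: rescaling.** Let $R(t)=ct^\beta(\log t)^\nu$. Put $\Lambda=\log t$ if $\beta\ge1$, and $\Lambda=\log R$ if $\beta<1$. Then $\log\min\{t,Q_t\}=\Lambda+O(\log\Lambda)$, and (6) gives

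$$\lambda_t\ge\Lambda-C\log\Lambda. \tag{9}$$

It suffices to study $z_t=w_t/\rho(t)$, where $\rho=\Lambda^{1/L}$.

Put $\delta_t=\alpha/(R\rho')$. For $\beta\ge1$, this equals $\alpha Lt(\log t)^{1-1/L}/R$. For $\beta<1$, it satisfies $t(\log\delta_t)'\to1-\beta$. In both cases, $\delta_t$ is eventually monotone and tends to $\delta$. Define

$$(\Psi_t,P)=\begin{cases}(\Phi_{\delta_t},\ \delta_tR)&\text{if }\delta<\infty,\\ (\Phi_{\delta_t}/\delta_t,\ R)&\text{if }\delta=\infty.\end{cases}$$

In every case, $P$ is a constant times $e^\Lambda$ times a fixed power of $\Lambda$. By Lemma 1(c,d), $\Psi_t\to\Phi_\delta$ locally uniformly, and

$$\|v\|\le C(1+\Psi_t(v)),\qquad 1+\Psi_{t+1}\le(1+\omega_t)(1+\Psi_t), \tag{10}$$

with $\omega_t\ge0$ summable. We can take $\omega_t=C|\delta_{t+1}-\delta_t|$ if $\delta<\infty$, and $\omega_t=0$ otherwise.

Set

$$v_t=\delta_tk_t,\qquad \xi_t=\frac{Q_t}{R}Pg_t,\qquad \tau_t=1-\frac{\rho(t)}{\rho(t+1)}=\big(1+O(1/t)\big)\frac{\Lambda'}{L\Lambda}.$$

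Relation (2) becomes $\xi_t\in\partial\Psi_t(v_t)$. In particular, $\Psi_t(v_t)\le\langle\xi_t,v_t\rangle$. Since $d_t=(R/Q_t)\rho'v_t$, equation (1) becomes

$$z_{t+1}=(1-\tau_t)z_t+\tau_t\theta_tv_t,\qquad \theta_t=1+O(1/t+1/R)=1+O(\Lambda^{-2}). \tag{11}$$

Note that $\sum\tau_t=\infty$ and $\sum\tau_t\Lambda^{-1/2}<\infty$.

**Step 2: a Lyapunov function.** Put

$$A_t=(1+\Lambda^{-1})\frac P\rho,\qquad y_t=(1+\Lambda^{-1/2})z_t,\qquad \Theta_t=\max(1,\theta_t^3).$$

The factors in $A_t$ and $y_t$ are chosen to absorb the error terms. The form of $P$ gives

$$A_{t+1}-A_t=\big(1+O(\Lambda^{-1})\big)\Lambda'\frac P\rho>0. \tag{12}$$

We have $\tau_t\langle\xi_t,v_t\rangle=(1+O(\Lambda^{-2}))(P/\rho)D_t$. Also $e^{-\lambda_t/2}=O(\Lambda^{-2})$ by (9). Hence (6) implies

$$\Theta_t\tau_t\langle\xi_t,v_t\rangle\le A_{t+1}(f_t-f_{t+1}). \tag{13}$$

By (4), (9) and (12),

$$\tau_t\langle\xi_t,y_t\rangle\ge(1+\Lambda^{-1/2})\Big(1-\frac{C\log\Lambda}{\Lambda}\Big)\Lambda'\frac P\rho f_t\ge(A_{t+1}-A_t)f_t. \tag{14}$$

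Define the gap

$$G_t=\Psi_t(y_t)-\Psi_t(v_t)-\langle\xi_t,y_t-v_t\rangle\ge0.$$

Lemma 1(b) gives $\Psi_t(y_t)\le(1+7\Lambda^{-1/2})\Psi_t(z_t)$. It also gives

$$\Psi_t(\theta_tv_t)\le\Psi_t(v_t)+(\Theta_t-1)\langle\xi_t,v_t\rangle=\Psi_t(y_t)-G_t-\langle\xi_t,y_t\rangle+\Theta_t\langle\xi_t,v_t\rangle.$$

Apply convexity to (11), and then use (13) and (14). The result is

$$\Psi_t(z_{t+1})\le(1+7\tau_t\Lambda^{-1/2})\Psi_t(z_t)-\tau_tG_t+A_tf_t-A_{t+1}f_{t+1}.$$

By (10), the quantity $F_t=1+\Psi_t(z_t)+A_tf_t$ therefore satisfies

$$F_{t+1}\le(1+\omega_t)(1+7\tau_t\Lambda^{-1/2})F_t-\tau_tG_t.$$

The product of these factors converges. Thus $F_t$ and $z_t$ are bounded, and $\sum\tau_tG_t<\infty$.

For every $y$, the subgradient inequality can be written as

$$\Psi_t(y)\ge\Psi_t(y_t)+\langle\xi_t,y-y_t\rangle-G_t. \tag{15}$$

Maximizing over $\|y-y_t\|\le1$ shows that $\|\xi_t\|\le C+G_t$.

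**Step 3: every limit point is approached with vanishing gap.** Fix $\epsilon\in(0,1]$, and let $s=s(t)$ be the last time up to $t$ with $G_s\le\epsilon$. Since $\sum\tau_t=\infty$ and $\sum\tau_tG_t<\infty$, we have $s\to\infty$ and

$$S_t:=\sum_{s\le r<t}\tau_r(1+G_r)\le2\tau_s+(1+\epsilon^{-1})\sum_{r>s}\tau_rG_r\to0.$$

The vectors $\xi_s$ are bounded, so (12) and (14) give $A_sf_s=O(1/\Lambda(s))$. Summing (13) by parts and using (14), we get

$$\sum_{s\le r<t}\tau_r\langle\xi_r,v_r\rangle\le A_sf_s+\sum_{s\le r<t}(A_{r+1}-A_r)f_r\le A_sf_s+CS_t\to0.$$

By (10) and (11),

$$\|z_t-z_s\|\le C\sum_{s\le r<t}\tau_r\big(1+\langle\xi_r,v_r\rangle\big)\to0.$$

Since $\epsilon$ was arbitrary, each limit point $z$ of $(z_t)$ is the limit of a subsequence along which $G_t\to0$.

**Step 4: the KKT conditions.** We work along this subsequence. By (3) and (9), $q_j(z_t)\ge\lambda_t/\Lambda\ge1-o(1)$. So $z$ is feasible, and in particular nonzero. Homogeneity gives $\xi_t=\sum_j\mu_{t,j}\nabla q_j(z_t)$, where

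$$0\le\mu_{t,j}=\frac{Q_t}{R}P\rho^{L-1}p_j(w_t)\le C\Lambda^Ce^{\Lambda(1-q_j(z_t))}.$$

Thus $\mu_{t,j}\to0$ whenever $q_j(z)>1$. The multipliers are bounded, because $L\sum_j\mu_{t,j}q_j(z_t)=\langle\xi_t,z_t\rangle$ is bounded. Pass to a further subsequence with $\mu_t\to\mu$. The limit of (15) says that $\sum_j\mu_j\nabla q_j(z)\in\partial\Phi_\delta(z)$.

Under (Lin) the problem is convex, so every KKT point is a global solution. ∎

### A.3 Proof of Theorem 2

We use an entropy potential on the multipliers, as in the exponential multiplier method [15] and the dual analysis of gradient descent [16]. The counting argument adapts that of [12, Theorem 1].

**Convergence of the multipliers.** Put

$$v_t=\delta k_t,\qquad \xi_t=\delta Q_tg_t\in\partial\Phi_\delta(v_t),\qquad \tau_t=\frac c{Q_t}=\frac1t+O(t^{-2}),\qquad \mu_{t,j}=\alpha t\,e^{-\langle x_j,w_t\rangle}.$$

Then $d_t=\tau_tv_t$. By (3) and (9), the quantities $tf_t$, $\mu_t$, $\xi_t$ and $v_t$ are all $O((\log t)^C)$. It follows that

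$$\xi_t=\sum_j\mu_{t,j}x_j+O\Big(\frac{(\log t)^C}{t}\Big),\qquad \log\frac{\mu_{t+1,j}}{\mu_{t,j}}=\tau_t\big(1-\langle x_j,v_t\rangle\big)+O(t^{-2}).$$

Let $v$ be any solution of $(P_\delta)$. It has a multiplier $\mu$ by Slater's condition. Put $\xi=\sum_j\mu_jx_j$ and

$$E_t=\sum_j(\mu_{t,j}-\mu_j\log\mu_{t,j}).$$

Expanding the exponential and using complementary slackness, we obtain

$$\begin{aligned}E_{t+1}-E_t&=\tau_t\sum_j(\mu_{t,j}-\mu_j)\big(1-\langle x_j,v_t\rangle\big)+O(t^{-3/2})\\&=-\tau_t\Big[\sum_j\mu_{t,j}\big(\langle x_j,v\rangle-1\big)+\langle\xi_t-\xi,v_t-v\rangle\Big]+O(t^{-3/2}).\end{aligned}$$

The first term in the bracket is nonnegative. Since $\xi\in\partial\Phi_\delta(v)$, the second is at least

$$\Phi_\delta(v)-\Phi_\delta(v_t)-\langle\xi_t,v-v_t\rangle\ge0.$$

As a function of $\mu_t$, the potential is bounded below and coercive. Hence $E_t$ converges and $\mu_t$ is bounded. Since $\sum\tau_t=\infty$, there is a subsequence along which the bracket tends to zero and $\mu_t$ tends to some $\bar\mu$. Passing to the limit in the subgradient inequality, as in (15), shows that $\bar\mu$ is a multiplier for $v$.

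Now repeat the calculation with $\mu=\bar\mu$. The new potential converges, and along the subsequence it tends to its minimum, which is attained only at $\bar\mu$. So the whole sequence $\mu_t$ tends to $\bar\mu$. This limit does not depend on $v$, which proves the first assertion.

**Generic data.** Let $X$ be the matrix with rows $x_j$. Outside a countable union of zero sets of nonzero polynomials, the following two conditions hold.

* Every square submatrix of $X$ is nonsingular.
* If $|K|=|J|+1$, the row space of the submatrix $X_{J,K}$ contains no nonzero vector of $\frac\delta2\mathbf Z^K$.

Put $u=\lim Q_tg_t=X^\top\bar\mu/\delta$, $J=\operatorname{supp}\bar\mu$ and $I=\{i:u_i\in\frac12\mathbf Z\}$. The set $J$ is nonempty, since $0\in\partial\Phi_\delta(v)$ would force $v=0$.

Suppose that $I$ contained a set $K$ of size $|J|+1$. Then $\delta u_K$ would lie in the row space of $X_{J,K}$, and it would be nonzero by the first condition. This contradicts the second condition. Hence $|I|\le|J|\le m$, and $X_{J,I}$ is injective.

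Let $i\notin I$. Then $k_{t,i}$ eventually equals the unique integer nearest to $u_i$. The relation $u_i\in\partial\phi(v_i/\delta)$ forces $v_i/\delta$ to be the same integer, for every solution $v$. The error $\varepsilon_{t,i}$ tends to $v_i/\delta-u_i\ne0$. This proves the three listed properties. Also, $w_{t,i}-v_i\log t$ has increments $O(t^{-2})$, so it converges.

Finally, for $j\in J$ we have $\langle x_j,v\rangle=1$ and $\langle x_j,w_t-v\log t\rangle\to\log(\alpha/\bar\mu_j)$. The injectivity of $X_{J,I}$ gives both the uniqueness of $v$ and the convergence of the remaining coordinates of $w_t-v\log t$. ∎

### A.4 Proof of Theorem 3

Call the time interval $[T_l,T_{l+1})$ *level $l$*. A stall persists until the end of its level.

**Every late level ends in a stall.** Under (Lin), each step with $k_t\ne0$ lowers $f$ by at least $D_t/2\ge\alpha/(4Q_t^2)$. Under the adaptive rule, every level therefore ends in a stall after finitely many steps, and $Q_t\to\infty$.

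Under the slow rule, suppose that a late level has no stall. By (5) and Lemma 1(a), $f_t-f_{t+1}\ge f_t^2/C$ throughout it, so $1/f_t$ grows by at least $1/C$ per step. The level has length at least $T_{l+1}/C$. At its last time $t$ we thus have $f_t\le C/t$. Then $Q_t\|g_t\|_\infty\le CQ_t/t<\frac12$, so $t$ is a stall, a contradiction.

**The lower bound.** Put $\sigma_l=2\eta b^lf_{T_{l+1}}$. At a stall we have $\|g_t\|_\infty\le1/(2Q_t)$, so (5) gives $\sigma_l\le(1+o(1))/\gamma$. By Lemmas 1(a) and 2,

$$\sum_{t\in\text{level }l}\|d_t\|_1\le(1+o(1))\,2\eta b^l\,(f_{T_l}-f_{T_{l+1}})=b\sigma_{l-1}-\sigma_l+o(1).$$

Summing over levels, for $t$ in level $l$ we obtain

$$\|w_t\|_1\le(b-1+o(1))\,l/\gamma.$$

On the other hand, $f_t\le Cb^{-l}$, so (3) gives $\min_jq_j(w_t)\ge l\log b-C$. Dividing proves the bound.

**Sharpness.** Fix positive integers $N$ and $M$, and put $r=b^{1/N}$. Let the sample $x$ consist of groups $a=0,\dots,N-1$, where group $a$ has $M^a$ coordinates equal to $r^{-a}$. Then $\gamma=\|x\|_\infty=1$. Write

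$$q_t=\langle x,w_t\rangle,\qquad s_t=\frac{2Q_t}{1+e^{q_t}},\qquad\text{so that}\qquad Q_tg_t=\tfrac12s_tx.$$

A stall requires $s_t\le1$, so $s_t\le b$ in all late levels. Hence $k_t$ is bounded, and the increments of $q_t$ tend to zero. Within a level, each increment of $\log s_t$ is $-(1+o(1))$ times the increment of $q_t$.

A step with $k_t\ne0$ requires $s_t\ge1$. A late level containing such a step therefore ends at $s_t=1-o(1)$. The next level starts at $b-o(1)>1$ and again contains such a step. Infinitely many levels contain one, because $f_t\to0$. So in every late level, $s_t$ decreases from $b-o(1)$ to $1-o(1)$ in increments $o(1)$, and $q_t$ gains $\log b+o(1)$.

While $r^a<s_t<r^{a+1}$, the margin $q_t$ gains $\log r+o(1)$. During this time, the nonzero coordinates of $k_t$ are exactly those of groups $0,\dots,a$, and they lie in $[1,b]$. Thus

$$\frac{\langle x,d_t\rangle}{\|d_t\|_1}\le r^{-a}+\frac{bN}{M}.$$

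The $\ell_1$ length of each late level is consequently at least $B-o(1)$, where

$$B=\sum_{a=0}^{N-1}\frac{\log r}{r^{-a}+bN/M}.$$

All updates are coordinatewise nonnegative, so $\|w_t\|_1$ equals the total length up to a bounded error. It follows that $\limsup\Gamma(w_t)\le(\log b)/B$. As $M\to\infty$, we have $B\to(b-1)\frac{\log r}{r-1}$, and this tends to $b-1$ as $N\to\infty$. ∎

## References

[1] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[3] J. Seok, J.-S. Kim. Stochastic learning equation using monotone increasing resolution of quantization. arXiv:2112.13006, 2021.

[4] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19(70), 2018.

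[5] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[6] M. Telgarsky. Margins, shrinkage, and boosting. ICML, 2013.

[7] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

[8] N. Tsilivis, E. Gronich, J. Kempe, G. Vardi. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. arXiv:2410.22069.

[9] J. Friedman, B. Popescu. Gradient directed regularization. Technical report, Stanford University, 2004.

[10] X. Wang, C. Cao, Y. Song, R. Bi, P. Yu. Stability annealing selects the implicit bias of smoothed sign descent: A rate-indexed barrier path on separable data. arXiv:2607.06013, 2026.

[11] E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

[12] J. Ma, L. Xiao. Quantization through piecewise-affine regularization: Optimization and statistical guarantees. arXiv:2508.11112, 2025.

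[13] H. Mine, M. Fukushima. A minimization method for the sum of a convex function and a continuously differentiable function. J. Optim. Theory Appl. 33, 1981.

[14] T. Dockhorn, Y. Yu, E. Sari, M. Zolnouri, V. Partovi Nia. Demystifying and generalizing BinaryConnect. NeurIPS, 2021.

[15] P. Tseng, D. Bertsekas. On the convergence of the exponential multiplier method for convex programming. Math. Programming 60, 1993.

[16] Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
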